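# A Short Proof for Online Stochastic Allocation of Reusable Resources with Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cheung considered the max-min allocation of reusable resources to $T$ customers whose types are i.i.d. from an unknown distribution, with usage durations independent of types and actions. Their main theorem states that a $1-O(\epsilon)$ fraction of a fluid benchmark is attainable with high probability. It assumes that durations are short relative to $T$, and that the capacities and the steady-state optimal total reward are $\Omega(\log(mT/\epsilon)/\epsilon^2)$ times the largest single outcome, where $m$ counts the reward and resource types. We give a short, self-contained proof of this guarantee under the same assumptions, using a simpler policy in place of theirs. The policy has no stages and solves no linear program. One inequality bounds both its rewards and its resource prices, and bounded prices imply bounded occupancy.

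## I. Introduction

An online decision maker (DM) must commit to each decision before the next request is seen. When resources are *reusable*, as with hotel rooms, rental vehicles or servers, a decision ties up inventory only for a while, and capacity must be respected at every time step. We consider the model of Zhang and Cheung [1], which has four features:

1. *Several objectives.* Performance is measured by the smallest of several total rewards.
2. *Customer types.* The outcome of an action depends on the type of the customer.
3. *Unknown arrivals.* Types are i.i.d. from a distribution that the DM does not know.
4. *Random returns.* Allocated units come back after random durations, whose distributions depend only on the resource.

The main theorem of [1] says that a $1-O(\epsilon)$ fraction of a fluid benchmark can be earned when the capacities and the optimal reward are large and the durations are short. Its proof splits the horizon into doubling stages and estimates the optimum in each stage by a sampled linear program (LP). It then compares the online algorithm with a static one through a hybrid argument. We show that these steps can all be dispensed with.

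For non-reusable resources, the staged scheme and the hybrid argument are due to Devanur et al. [2]. Analyses through online learning of dual prices appear in [3], [4]. The closest technique to ours is the exponential pricing of Ghuge, Singla and Wang [5], for a single objective and non-reusable resources. They leave the prices unnormalized, so that overuse would force an impossibly high price, and they note that a polynomially accurate estimate of the optimum then suffices. We use both ideas. Reading the regret and the constraint violation from one exponential potential inequality also appears in Sinha and Vaze [6].

For reusable resources, Levi and Radovanović [7] analyze policies guided by a steady-state LP under a known model, and Goyal et al. [8] treat adversarial arrivals. Zhang and Cheung also study type-dependent durations [9] and nonstationary arrivals [10]. The latter work uses bounded dual prices and virtual actions, as we do. Both papers use multi-phase algorithms and prove guarantees of a different form. We know of no earlier proof of the theorem of [1] other than the original one. This note contributes the following.

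- *A simpler policy.* It keeps one number per resource and one per reward, and it needs only the means of the usage durations.
- *A shorter proof.* Under the assumptions of [1], we obtain the guarantee of [1] from a telescoping sum, the exponential weights bound and a Chernoff bound, all proved below. An averaging argument replaces the LP duality used in [1] to compare benchmarks.

We prove the guarantee for our policy, not for Algorithm $A$ of [1]. Some change of algorithm is necessary, because the printed pseudocode of Algorithm $A$ does not always meet the guarantee.

Section II recalls the model. Section III gives the policy and its analysis. Section IV gives the example concerning Algorithm $A$, which the proof does not use. Proofs are in the Appendix.

## II. Model

**Notation.** Rewards and resources are indexed by nonempty finite sets $\mathcal I_r$ and $\mathcal I_c$. Put $\mathcal I=\mathcal I_r\cup\mathcal I_c$ and $m=|\mathcal I_r|+|\mathcal I_c|$. Resource $i$ has capacity $c_i>0$. The customer types $j(1),\dots,j(T)\in\mathcal J$ are i.i.d. with distribution $\mathbf p$, and the action set $\mathcal K$ is finite.

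Taking action $k$ for a type $j$ customer at time $t$ earns $W_{ijk}(t)\in[0,w_{\max}]$ of each reward $i$. It also occupies $A_{ijk}(t)\in[0,a_{\max}]$ units of each resource $i$ for $D_i(t)\in\{0,1,2,\dots\}$ steps. These outcome arrays are i.i.d. over time and independent of the types. The durations are independent of $(W,A)$, while $W$ and $A$ may be correlated. The means are $w_{ijk}$, $a_{ijk}$ and $d_i<\infty$. A null action earns and occupies nothing.

**Model uncertainty and dynamics.** The DM knows $T$, $w_{\max}$, $a_{\max}$ and each $c_i$ and $d_i$, but not $\mathbf p$. At time $t$ the DM sees the free inventory, the type $j(t)$ and the mean outcomes for that type, and then executes an action. Let $W_i(t)$ and $A_i(t)$ be the resulting outcomes. A policy is *feasible* if, with certainty,

$$\sum_{s=1}^t \mathbf 1(D_i(s)\ge t-s+1)\,A_i(s)\le c_i\qquad \forall i\in\mathcal I_c,\ t\le T. \tag{1}$$

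The goal is to make $\min_{i\in\mathcal I_r}\sum_t W_i(t)$ large.

**Benchmarks.** Let $\mathcal X=\{x\ge0:\sum_k x_{jk}\le1\ \forall j\}$. For $x\in\mathcal X$ write

$$\bar w_i(x)=\sum_{j,k}p_jw_{ijk}x_{jk},\qquad \bar a_i(x)=\sum_{j,k}p_ja_{ijk}x_{jk}.$$

The fluid benchmark of [1] is

$$\begin{aligned}
\text{(LP-E)}\quad \lambda^*=&\max_{y(1),\dots,y(T)\in\mathcal X}\ \min_{i\in\mathcal I_r}\ \frac1T\sum_{t=1}^T\bar w_i(y(t))\\
&\text{s.t. }\sum_{s=1}^t\Pr(D_i\ge t-s+1)\,\bar a_i(y(s))\le c_i\quad\forall i\in\mathcal I_c,\ t\le T.
\end{aligned}$$

Its steady-state counterpart is

$$\text{(LP-SS)}\quad \tilde\lambda^*=\max_{x\in\mathcal X}\ \min_{i\in\mathcal I_r}\bar w_i(x)\quad\text{s.t. } d_i\,\bar a_i(x)\le c_i\quad\forall i\in\mathcal I_c.$$

The scale of an instance is measured by

$$\gamma=\min\Big\{\min_{i\in\mathcal I_c}\frac{c_i}{a_{\max}},\ \frac{T\tilde\lambda^*}{w_{\max}}\Big\}.$$

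**Assumption 1** ([1]). There are $\delta\in[0,1)$ and an integer $\bar d=\bar d(\delta)\in[0,T]$ with $\sum_{n>\bar d}\Pr(D_i\ge n)\le\delta$ for all $i\in\mathcal I_c$.

We need this assumption only to compare the two benchmarks.

**Lemma 1.** *If Assumption 1 holds and $\gamma\ge1$, then $T\tilde\lambda^*\ge(1-\delta/\gamma)(T-\bar d)\lambda^*$.*

## III. Online algorithm and performance analysis

**Main results.** Our policy is Algorithm $P$ (for "prices"), displayed below.

**Theorem 1.** *Let $\epsilon\in(0,1/14]$, $\eta\in(0,1)$ and $L=\ln(2mT/\eta)$, and suppose that $\gamma\ge L/\epsilon^2$. Algorithm $P$ is feasible and does not use $\mathbf p$. With probability at least $1-\eta$, simultaneously for all $i\in\mathcal I_r$,*

$$\sum_{t=1}^TW_i(t)\ge(1-13\epsilon)\,T\tilde\lambda^*.$$

*Under Assumption 1, the right side is at least $(1-13\epsilon)(1-\delta/\gamma)(T-\bar d)\lambda^*$.*

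This contains the guarantee of [1, Theorem 1]. That theorem assumes Assumption 1 and $\gamma=\Omega(\log(|\mathcal I|T/\epsilon)/\epsilon^2)$, and its algorithm requires $\bar d/T\le\epsilon\le1/2$. It asserts that, with probability at least $1-\epsilon(1+\epsilon)^\delta$,

$$\sum_{t=1}^TW_i(t)\ge\Big(1-\frac\delta\gamma\Big)T\lambda^*(1-O(\epsilon))-\bar d\,\tilde O(\epsilon)\qquad\forall i\in\mathcal I_r. \tag{2}$$

To recover (2), suppose $\gamma\ge C\ln(|\mathcal I|T/\epsilon)/\epsilon^2$ for any constant $C>0$. Since $\ln(2mT/\epsilon)\le3\ln(|\mathcal I|T/\epsilon)$, Theorem 1 applies with $\eta=\epsilon$ and accuracy $\epsilon\sqrt{3/C}$. (If this accuracy exceeds $1/14$, then (2) is trivial.) As $T-\bar d\ge(1-\epsilon)T$, we obtain (2) with no additive term and with probability at least $1-\epsilon$.

If the requirement $\bar d\le\epsilon T$ is dropped, our additive loss is at most $\bar d\lambda^*\le\bar d\,w_{\max}$. This is still within the additive term of (2), which Lemma 5 of [1] spells out as $\bar d\,w_{\max}O(\epsilon+\log(1/\epsilon))$.

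**High-level description and comparison with [1].** Algorithm $A$ keeps a weight for every resource and every future time step, and it calibrates its reward weights by estimating $\tilde\lambda^*$. Algorithm $P$ instead normalizes the reward weights to sum to one and lets the resource prices find their own scale.

Each price grows geometrically while its resource is used faster than a target rate, and it never falls below a floor $\kappa$. We show that, with high probability, it never exceeds $T$. The excess use in *every* time window is then $O(\log(T/\kappa)/\epsilon)$. Expected occupancy is an average of window sums, so it is controlled as well.

**A single-stage online algorithm.** From now on, choose units so that $w_{\max}=a_{\max}=1$. This leaves $\gamma$ unchanged. Put

$$\theta=1-7\epsilon,\qquad \kappa=\frac1{2mT},\qquad b_i=\min\{1,\,c_i/d_i\},$$

with $b_i=1$ if $d_i=0$.

> **Algorithm $P$.** Set $\phi_i(1)=\kappa$ for $i\in\mathcal I_c$ and $\psi_i(1)=1/|\mathcal I_r|$ for $i\in\mathcal I_r$. For $t=1,\dots,T$:
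>
> 1. Observe $j(t)$ and compute the *proposal*
> $$k(t)\in\arg\max_{k\in\mathcal K}\Big\{\sum_{i\in\mathcal I_r}\psi_i(t)\,w_{i,j(t),k}-\sum_{i\in\mathcal I_c}\phi_i(t)\,a_{i,j(t),k}\Big\},$$
> breaking ties in a fixed order. Write $w_i(t)=w_{i,j(t),k(t)}$ and $a_i(t)=a_{i,j(t),k(t)}$.
> 2. Execute $k(t)$ if every resource has at least one free unit. Otherwise execute the null action.
> 3. In either case, update
> $$\phi_i(t+1)=\phi_i(t)\big(1+\epsilon(a_i(t)-\theta b_i)\big)+\kappa,\qquad \psi_i(t+1)=\frac{\psi_i(t)e^{-\epsilon w_i(t)}}{\sum_{h\in\mathcal I_r}\psi_h(t)e^{-\epsilon w_h(t)}}.$$

Step 2 makes the policy feasible. Since $|a_i(t)-\theta b_i|\le1$, we always have $\phi_i(t)\ge\kappa$. The prices, weights and proposals depend only on the customer types seen so far.

The update of $\psi$ is Hedge [11]. The update of $\phi$ is a linear multiplicative update as in [12], with an additive term as in the Shiryaev–Roberts statistic [13] and Fixed Share [14]. The window bound it yields is a leaky-bucket constraint in the sense of [15].

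**Performance guarantee of Algorithm $P$.** Assume the hypotheses of Theorem 1, and let $v(t)=\sum_{i\in\mathcal I_r}\psi_i(t)w_i(t)\in[0,1]$. The analysis rests on the following inequality.

**Lemma 2.** *With probability at least $1-Te^{-L}$ over the customer types,*

$$\sum_{s=1}^tv(s)\ \ge\ \theta t\tilde\lambda^*+\frac1\epsilon\sum_{i\in\mathcal I_c}\phi_i(t+1)-\frac{2L}\epsilon\qquad\forall t\le T. \tag{3}$$

The prices are positive, so (3) bounds the rewards from below. The left side is at most $T$, so (3) also bounds the prices from above. These two readings give the next lemma, which is deterministic.

**Lemma 3.** *For every type sequence satisfying (3):*

*(a) $\sum_{t=1}^Tw_i(t)\ge(1-11\epsilon)T\tilde\lambda^*$ for all $i\in\mathcal I_r$;*

*(b) $\sum_{s=1}^t\Pr(D_i\ge t-s+1)\,a_i(s)\le(1-3\epsilon)c_i$ for all $i\in\mathcal I_c$ and $t\le T$.*

The sums in Lemma 3 are the mean rewards and mean occupancies of the proposals, given the types. A Chernoff bound transfers the estimates to the realized outcomes, and Theorem 1 follows (Appendix D).

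## IV. An example concerning Algorithm $A$

We explain why (2) cannot be proved for Algorithm $A$ exactly as printed in the August 2023 version of [1]. Fix $\epsilon=2^{-l}\le1/2$ and let $T\to\infty$. The estimates below hold with probability tending to one.

Take one reward and one resource, of capacity $c=\lceil T^{1/4}\rceil$. The actions are accept and reject, and an accepted customer holds one unit for exactly $2c$ steps. Two equally likely types pay $1$ and $1/T$. Then $\lambda^*\ge\tilde\lambda^*=1/2$, $\gamma=c$, $\delta=0$ and $\bar d=2c$, so the hypotheses of (2) hold for large $T$.

Consider a stage after the initial exploration, of length $n=\Theta(T)$. Algorithm $A$ uses an estimate $\lambda=\lambda^{(r)}=1/2+o(1)$ and a step size $z=\epsilon_z^{(r)}=\Theta(T^{-1/2})$. At step $s$ of the stage, its reward weight has magnitude

$$z\Big(1-\frac{z\lambda}{1+\epsilon}\Big)^{n-s}(1-z)^{R_s-(1-z)n\lambda},$$

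where $R_s$ is the reward credited earlier in the stage. By the law of large numbers, $R_s\le s/2+o(T)$ uniformly in $s$. For $s\le0.9n$, the logarithm of this magnitude is therefore at least

$$z\Big(\frac{\epsilon(n-s)}{2(1+\epsilon)}-o(T)\Big)=\Omega(\sqrt T).$$

Each resource weight starts below $e^{\epsilon c}$ and grows by a factor of at most $(1+\epsilon)^{2c}$, so the penalty for accepting is only $e^{O(T^{1/4})}$. Hence Algorithm $A$ accepts both types throughout the first $90\%$ of the stage, which violates (1).

Suppose instead that customers who find no free unit are turned away. In those steps at most a $1/2+o(1)$ fraction of customers is admitted, regardless of type, so the reward rate is at most $1/4+o(1)$. Elsewhere it is at most $1/2+o(1)$. The total reward is then at most

$$T/2-0.9(1-\epsilon)T/4+o(T)\le0.8\,T\lambda^*,$$

which contradicts (2) for small $\epsilon$.

The cause is that the stage target $(1-z)n\lambda$ exceeds the static policy's guaranteed mean reward $n\lambda/(1+\epsilon)$ when $z\ll\epsilon$. Lowering the target may well repair Algorithm $A$. We do not pursue this, since Theorem 1 establishes the guarantee directly.

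## Appendix

### A. Proof of Lemma 1

Let $y$ be optimal for (LP-E), and put $y(s)=0$ for $s>T$. Since $\Pr(D_i\ge n)$ is nonincreasing in $n$, the resource constraint at time $T$ implies the same constraint at every later time.

Add the constraints for $t=1,\dots,T+\bar d$. For each $s\le T$, the coefficient of $\bar a_i(y(s))$ is at least $\sum_{n=1}^{\bar d}\Pr(D_i\ge n)\ge d_i-\delta$. So $x=\frac1{T+\bar d}\sum_{s\le T}y(s)\in\mathcal X$ satisfies

$$d_i\,\bar a_i(x)\le c_i+\delta\,\bar a_i(x)\le(1+\delta/\gamma)\,c_i.$$

Hence $(1-\delta/\gamma)x$ is feasible for (LP-SS), with value at least $(1-\delta/\gamma)\lambda^*T/(T+\bar d)$. Finally, $T^2/(T+\bar d)\ge T-\bar d$. ∎

### B. Proof of Lemma 2

We first recall the standard Chernoff bound. Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, every random variable $X\in[0,1]$ satisfies

$$\mathbb E\,e^{\pm\epsilon X}\le\exp\big((\pm\epsilon+\epsilon^2)\,\mathbb EX\big). \tag{4}$$

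**Lemma 4** (Chernoff bound). *Let $X_1,\dots,X_t\in[0,1]$ be adapted to a filtration $(\mathcal F_s)$. Put $S=\sum_sX_s$ and $M=\sum_s\mathbb E[X_s\mid\mathcal F_{s-1}]$. Each of the inequalities*

$$S\le(1+\epsilon)M+L/\epsilon,\qquad S\ge(1-\epsilon)M-L/\epsilon$$

*fails with probability at most $e^{-L}$.*

*Proof.* Applying (4) conditionally at each step shows that $\exp(\pm\epsilon S-(\pm\epsilon+\epsilon^2)M)$ has mean at most $1$. By Markov's inequality, it exceeds $e^L$ with probability at most $e^{-L}$. ∎

*Proof of Lemma 2.* Let $g(s)=v(s)-\sum_{i\in\mathcal I_c}\phi_i(s)a_i(s)$ be the maximum in Step 1. The null action scores zero, so $g(s)\in[0,1]$ however large the prices are.

Let $x^*$ be optimal for (LP-SS). The maximum $g(s)$ is at least the average score of an action drawn from $x^*_{j(s),\cdot}$, with any leftover probability placed on the null action. The vectors $\phi(s)$ and $\psi(s)$ are determined by $j(1),\dots,j(s-1)$, and $j(s)$ is independent of these types. Hence

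$$\mathbb E[g(s)\mid j(1),\dots,j(s-1)]\ \ge\ \sum_{i\in\mathcal I_r}\psi_i(s)\bar w_i(x^*)-\sum_{i\in\mathcal I_c}\phi_i(s)\bar a_i(x^*)\ \ge\ \tilde\lambda^*-\sum_{i\in\mathcal I_c}\phi_i(s)b_i.$$

Apply Lemma 4 to $g(1),\dots,g(t)$ for each $t\le T$, and note that $(1-\epsilon)M\ge\theta M$ because $M\ge0$. With probability at least $1-Te^{-L}$ we obtain, for all $t\le T$,

$$\sum_{s=1}^tv(s)\ \ge\ \theta t\tilde\lambda^*+\sum_{i\in\mathcal I_c}\sum_{s=1}^t\phi_i(s)\big(a_i(s)-\theta b_i\big)-\frac L\epsilon.$$

By Step 3, the inner sum telescopes to $\big(\phi_i(t+1)-(t+1)\kappa\big)/\epsilon$. Since $|\mathcal I_c|(t+1)\kappa\le1\le L$, this gives (3). ∎

### C. Proof of Lemma 3

The hypothesis $\gamma\ge L/\epsilon^2$ gives

$$1\le L/\epsilon\le\epsilon c_i,\qquad L/\epsilon\le\epsilon T\tilde\lambda^*\le\epsilon T. \tag{5}$$

*(a)* Apply (4) to the variable $w_h(t)$ with $h$ drawn from $\psi(t)$. It shows that the denominator in the update of $\psi$ is at most $e^{-\epsilon(1-\epsilon)v(t)}$. Since $\psi_i(1)\ge e^{-L}$,

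$$1\ge\psi_i(T+1)\ge\exp\Big(-L-\epsilon\sum_{t=1}^Tw_i(t)+\epsilon(1-\epsilon)\sum_{t=1}^Tv(t)\Big).$$

Dropping the prices from (3) and using (5) gives $\sum_tv(t)\ge(1-9\epsilon)T\tilde\lambda^*$. Therefore

$$\sum_{t=1}^Tw_i(t)\ge(1-\epsilon)(1-9\epsilon)T\tilde\lambda^*-L/\epsilon\ge(1-11\epsilon)T\tilde\lambda^*.$$

*(b)* The left side of (3) is at most $T$, so $\phi_i(t+1)\le\epsilon T+2L\le T$ by (5). For $1\le\tau\le t$, Step 3 and $\phi_i(\tau)\ge\kappa$ then give

$$\prod_{s=\tau}^t\big(1+\epsilon(a_i(s)-\theta b_i)\big)\le\frac{\phi_i(t+1)}{\phi_i(\tau)}\le\frac T\kappa\le e^{2L}.$$

Take logarithms, and use $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$ together with $(a_i(s)-\theta b_i)^2\le a_i(s)+\theta b_i$. This yields the window bound

$$(1-\epsilon)\sum_{s=\tau}^ta_i(s)\le(1+\epsilon)\,\theta b_i\,(t-\tau+1)+2L/\epsilon.$$

Take $\tau=\max\{1,t-n+1\}$, so that $t-\tau+1\le n$. Multiply by $\Pr(D_i=n)$ and sum over $n\ge1$. Using $b_id_i\le c_i$ and (5),

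$$(1-\epsilon)\sum_{s=1}^t\Pr(D_i\ge t-s+1)\,a_i(s)\le(1+\epsilon)\,\theta b_id_i+2\epsilon c_i\le(1-4\epsilon)c_i.$$

The claim follows because $1-4\epsilon\le(1-\epsilon)(1-3\epsilon)$. ∎

### D. Proof of Theorem 1

Feasibility was noted after the algorithm. Condition on a type sequence satisfying (3), which fixes all the proposals. Executing every proposal would produce the rewards and occupancies

$$V_i=\sum_{s=1}^TW_{i,j(s),k(s)}(s),\qquad U_i(t)=\sum_{s=1}^t\mathbf 1(D_i(s)\ge t-s+1)\,A_{i,j(s),k(s)}(s).$$

Each is a sum of independent variables in $[0,1]$, and Lemma 3 bounds its mean. By Lemma 4 and (5), except with probability $(|\mathcal I_r|+|\mathcal I_c|T)e^{-L}$,

$$\begin{aligned}
V_i&\ge(1-\epsilon)(1-11\epsilon)T\tilde\lambda^*-\epsilon T\tilde\lambda^*\ge(1-13\epsilon)T\tilde\lambda^*&&\forall i\in\mathcal I_r,\\
U_i(t)&\le(1+\epsilon)(1-3\epsilon)c_i+\epsilon c_i\le(1-\epsilon)c_i\le c_i-1&&\forall i\in\mathcal I_c,\ t\le T.
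\end{aligned}$$

Every executed action is either the proposal or the null action, so the actual occupancy of resource $i$ at time $t$ is at most $U_i(t)$. On this event, Step 2 therefore executes every proposal, and $\sum_tW_i(t)=V_i$.

Including the failure probability of Lemma 2, the total failure probability is at most

$$(T+|\mathcal I_r|+|\mathcal I_c|T)\,e^{-L}\le2mT\,e^{-L}=\eta.$$

The last assertion of the theorem follows from Lemma 1. ∎
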